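# Minimax estimation of Sinkhorn barycenters from few observations per measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a population Sinkhorn barycenter from $n$ random measures on a finite grid, each observed through $p$ samples. Bigot, Cazelles and Papadakis bounded the quadratic risk of the empirical barycenter by a multiple of $1/n+1/\sqrt p$. We show that, for every nondegenerate cost and fixed regularization, the minimax risk is of order $1/n+e^{-\Theta(m)}$, where $m\asymp\min(p,\sqrt{p\log n})$. The parametric rate is therefore reached with $p$ of order $\log n$, and we find the exact worst-case constant in this threshold. A second estimator has a risk whose dependence on $p$ is exponentially small, with explicit constants that do not involve the size of the grid. The empirical barycenter itself has the sharp rate $1/n+1/p^2$, which also improves the oracle inequality for choosing the regularization.

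## 1 Introduction

### 1.1 Motivations

Many datasets consist of one point cloud per subject. After binning on a grid of $N\ge2$ points, they can be modeled as follows. Vectors $q_1,\dots,q_n$ are drawn independently from a law $\mathbb P$ on the simplex $\Sigma_N$. Subject $i$ then provides $p_i$ independent draws from $q_i$, with histogram $\tilde q_i$. We write $p=\min_ip_i$.

For a cost matrix $C$ and $\varepsilon>0$, let
$$W_\varepsilon(r,q)=\min_U\ \langle C,U\rangle+\varepsilon\sum_{x,y}U_{xy}\log U_{xy},$$
where $U$ ranges over the couplings of $r$ and $q$. For $0\le\rho<1/N$, let $\Sigma_N^\rho=\{r\in\Sigma_N:\min_x r_x\ge\rho\}$. The population Sinkhorn barycenter $r^\varepsilon$ minimizes $\mathbb E_{q\sim\mathbb P}W_\varepsilon(r,q)$ over $\Sigma_N^\rho$.

Bigot, Cazelles and Papadakis [BCP, Theorem 3.2] assume that $\rho>0$ and that $\mathbb P$ is supported on $\Sigma_N^\rho$. They bound the squared Euclidean risk of an empirical barycenter by
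$$\frac{16L^2}{\varepsilon^2n}+\frac{2L}{\varepsilon}\Big(\sqrt{N/p}+2\rho(N+\sqrt N)\Big),\tag{1.1}$$
where $L\ge2\varepsilon\sqrt N\log N$ is a Lipschitz constant. For this bound to be of order $1/n$, one needs $p\gtrsim n^2$. We ask how many observations per subject are really needed.

### 1.2 Related works

#### 1.2.1 Rates for entropic barycenters

Chizat [Ch] observed that the barycenter objective is an entropy plus a convex function, a fact we use throughout. For a fixed family of measures, he obtained a grid-free error of order $p^{-1/2}$ in relative entropy. Bounds of order $\sqrt{N/p}$ for barycenter functionals are given in [PPC]. Dvinskikh [Dv] studies empirical minimization and stochastic approximation when the $q_i$ are observed exactly.

Squared errors of order $1/p$, with constants exponential in $1/\varepsilon$, are known for entropic transport between two measures [RS] and for a different, multimarginal, barycenter [LC]. We know of no result giving the optimal dependence on $p$ for $r^\varepsilon$.

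#### 1.2.2 Two-level sampling

The closest minimax result is due to Bourarach, Heck and Patilea [BHP]. For unregularized barycenters on an interval, they find the $W_2$ risk $n^{-1/2}+p^{-1/2}+(p\log n)^{-1/4}$. Their estimator inverts the Bernstein–Durrmeyer operator, as does that of Lee and Kennedy [LK] for binomial mixtures. The scale $\min(p,\sqrt{p\log n})$ goes back to [TKV, VKVK]. We borrow this inversion, and the method of moment matching, from these works.

### 1.3 Contributions

#### 1.3.1 The minimax risk

The main result, Theorem 4.1, replaces $p^{-1/2}$ in (1.1) by $e^{-\Theta(m)}$ and proves a lower bound of the same form for every nondegenerate cost. The base of the exponential in the upper bound is explicit, and it is exact on a two-point grid. This gives the sharp worst-case threshold $p\sim\beta^*\log n$ for the parametric rate (Corollary 4.2).

#### 1.3.2 A bound independent of the grid size

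Theorem 4.3 gives exponential decay in $p$ with explicit constants that do not involve $N$. The estimator gives complex weights to the observations.

#### 1.3.3 The empirical barycenter and the choice of $\varepsilon$

Theorem 3.1 gives the sharp rate $1/n+1/p^2$ for the empirical barycenter, and also a bound whose dependence on $p$ is uniform in $\varepsilon$. Theorem 5.1 is the resulting oracle inequality. All upper bounds hold in the $\ell^1$ norm, allow $\rho=0$, and make no assumption on $\mathbb P$.

### 1.4 Organization of the paper

Section 2 collects the properties of potentials that we need. Section 3 treats the empirical barycenter, Section 4 the minimax risk, and Section 5 the choice of $\varepsilon$. Section 6 lists what remains open. Technical proofs are in Appendices A to D.

## 2 Sinkhorn barycenters and their potentials

Operations on vectors are entrywise, $\|\cdot\|$ is the $\ell^1$ norm, and $\Sigma_N^\circ$ is the set of positive probability vectors. We write $\operatorname{osc}g=\max g-\min g$, so that $|\langle g,r-r'\rangle|\le\frac12\operatorname{osc}(g)\|r-r'\|$ on $\Sigma_N$. By Pinsker's inequality,
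$$J(r,r'):=\mathrm{KL}(r|r')+\mathrm{KL}(r'|r)\ge\|r-r'\|^2.$$
Constants hidden in $\lesssim$ depend only on $N$, $C$ and $\varepsilon$.

The matrix $C$ is arbitrary. Set $K_{xy}=e^{-C_{xy}/\varepsilon}$ and
$$\Delta=\frac1\varepsilon\max_{x,x',y,y'}\big(C_{xy}+C_{x'y'}-C_{xy'}-C_{x'y}\big).$$
For the quadratic cost, $\Delta=2\,\mathrm{diam}^2/\varepsilon$. We assume $\Delta>0$, since otherwise $r^\varepsilon$ does not depend on $\mathbb P$. Let
$$\tau=\tanh(\Delta/4),\qquad\gamma=\log(1/\tau),\qquad R=\cosh\gamma=\coth(\Delta/2).$$
The number $\tau$ is Birkhoff's contraction coefficient of $K$. The *two-point grid* means $N=2$ with the quadratic cost.

Let $r\in\Sigma_N^\circ$ and $q\in\Sigma_N$. By Sinkhorn's theorem [PC, Chapter 4], the optimal coupling is $a_xK_{xy}b_y$, where $b=q/K^Ta$ and $a$ is the unique solution in $\Sigma_N^\circ$ of
$$G_q(a):=a\cdot K(q/K^Ta)=r.\tag{2.1}$$
The *potential* is $f(r,q)=\log(a/r)=-\log Kb$. Put $H_q(r)=W_\varepsilon(r,q)/\varepsilon$. For a law $Q$ on $\Sigma_N$, define
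$$\mathcal H_Q(r)=\int H_q(r)\,dQ(q),\qquad F_Q(r)=\int f(r,q)\,dQ(q),\qquad r_Q=\operatorname*{arg\,min}_{\Sigma_N^\rho}\mathcal H_Q.$$

**Lemma 2.1.** *For positive $r,r'$ and all $q,q'\in\Sigma_N$,*
$$\operatorname{osc}\big(f(r,q)-f(r',q')\big)\le\Delta,\qquad\langle f(r,q)-f(r',q),r-r'\rangle\ge0.\tag{2.2}$$
*The barycenter $r_Q$ is unique and positive. For $r\in\Sigma_N^\rho$,*
$$\langle\log r_Q+F_Q(r_Q),r-r_Q\rangle\ge0,\qquad\mathcal H_Q(r)-\mathcal H_Q(r_Q)\ge\mathrm{KL}(r|r_Q).\tag{2.3}$$
*For two laws $Q,Q'$ and $Z=F_Q(r_Q)-F_{Q'}(r_Q)$,*
$$J(r_Q,r_{Q'})\le\langle Z,r_{Q'}-r_Q\rangle,\qquad J(r_Q,r_{Q'})^{1/2}\le\tfrac12\operatorname{osc}Z.\tag{2.4}$$

*Proof.* Comparing term by term gives $(Kb)_x(Kb')_{x'}\le e^\Delta(Kb)_{x'}(Kb')_x$, which is the first inequality. Dualizing the constraint on the second marginal gives
$$H_q(r)=\langle r,\log r\rangle+\sup_\psi\big\{\langle\psi,q\rangle-\langle r,\log Ke^\psi\rangle\big\}.$$
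The supremum is convex in $r$, with gradient $f(r,q)$ along the simplex. This proves (2.2), and shows that the supremum is Lipschitz uniformly in $q$.

The entropy is strictly convex with infinite slope at the boundary, so $r_Q$ is unique and positive. Optimality and convexity give (2.3). Adding the first inequality of (2.3) for $Q$ and for $Q'$, and using monotonicity, gives the first part of (2.4). The second follows by Pinsker's inequality. ∎

A *contrast* is a function $\Phi(q)=f_x(r,q)-f_{x'}(r,q)$, with $r\in\Sigma_N^\circ$, $x$ and $x'$ fixed. We will evaluate contrasts on
$$\mathcal D=\Big\{q\in\mathbb C^N:\ \sum_yq_y=1,\ \|q\|<R\Big\}.$$

**Lemma 2.2.** *The potential extends to a smooth map on $\Sigma_N^\circ\times\mathcal D$ which is holomorphic in $q$. Every contrast satisfies $|\operatorname{Im}\Phi|<\pi/2$ on $\mathcal D$.*

The proof is in Appendix A. Suppose that $\mu\in\mathcal D$, $\sum_yh_y=0$ and $\|\mu\|+\varrho\|h\|\le R$. Then, for $|t|<\varrho$,
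$$\Phi(\mu+th)=\Phi(\mu)+\sum_{j\ge1}g_jt^j,\qquad|g_j|\le2\varrho^{-j},\tag{2.5}$$
where $g_j$ is a homogeneous polynomial of degree $j$ in $h$. The bound follows from $g_js^j=\frac i\pi\int_0^{2\pi}\operatorname{Im}\Phi(\mu+se^{i\omega}h)e^{-ij\omega}d\omega$ for $s<\varrho$, together with $\int_0^{2\pi}|\cos|=4$.

## 3 The empirical Sinkhorn barycenter

### 3.1 Variance properties

Let $\hat{\mathbb P}=\frac1n\sum_i\delta_{\tilde q_i}$ and $\hat r^\varepsilon=r_{\hat{\mathbb P}}$. Unlike [BCP], we do not add mass to the histograms.

**Theorem 3.1.** *For every $\mathbb P$ and every $0\le\rho<1/N$,*
$$\mathbb E\|\hat r^\varepsilon-r^\varepsilon\|^2\le\frac{\Delta^2}n+2\theta_\varepsilon^2,\qquad\theta_\varepsilon^2:=\min\Big\{\frac\Delta2\sqrt{\frac Np},\ \frac{(e^\Delta-1)^4}{p^2}\Big\}.\tag{3.1}$$
*If $\rho=0$, the term $2\theta_\varepsilon^2$ may be replaced by $N^{N+2}(2N+\log n)/p$.*

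The constant in (1.1) satisfies $L\ge\varepsilon\Delta/4$, when the reference index in its definition is chosen once for all rows, as its proof requires. So (3.1) never exceeds twice (1.1), although the norm is stronger. On the two-point grid with $\rho=0$, the order $1/n+1/p^2$ is exact for this estimator (Appendix D).

### 3.2 Proof of Theorem 3.1

The last assertion uses the following lemma, proved in Appendix B.

**Lemma 3.2.** *Let $\rho=0$, and let $r,r'$ be the barycenters of two equally weighted families $(q_i)_{i\le n}$ and $(q_i')_{i\le n}$. Then*
$$\|r-r'\|\le N^{1+N/2}\max_i\max_{Y\subset\{1,\dots,N\}}|q_i(Y)-q_i'(Y)|.$$

Put $\bar{\mathbb P}=\mathbb E\hat{\mathbb P}$ and $\bar r=r_{\bar{\mathbb P}}$.

*Fluctuations.* Let $Z=F_{\bar{\mathbb P}}(\bar r)-F_{\hat{\mathbb P}}(\bar r)$, shifted by a constant so that $\langle Z,\bar r\rangle=0$. By (2.2), each $Z_x$ is an average of $n$ independent centered variables, each confined to an interval of length $\Delta$. Hoeffding's lemma gives $\mathbb Ee^{2Z_x}\le e^{\Delta^2/(2n)}$. By (2.4) and the variational formula for relative entropy,
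$$2J(\hat r^\varepsilon,\bar r)\le\langle2Z,\hat r^\varepsilon\rangle\le J(\hat r^\varepsilon,\bar r)+\log\langle e^{2Z},\bar r\rangle.$$
Jensen's inequality then yields
$$\mathbb E\|\hat r^\varepsilon-\bar r\|^2\le\Delta^2/(2n).\tag{3.2}$$

*Bias.* We show that $\|\bar r-r^\varepsilon\|\le\theta_\varepsilon$, which with (3.2) proves (3.1). Let $g(q)=H_q(\bar r)-H_q(r^\varepsilon)$. By (2.2) with the marginals exchanged, $g$ is $\frac\Delta2$-Lipschitz. By (2.3),
$$\|\bar r-r^\varepsilon\|^2\le\int g\,d(\mathbb P-\bar{\mathbb P})\le\frac\Delta{2n}\sum_i\mathbb E\|q_i-\tilde q_i\|\le\frac\Delta2\sqrt{N/p}.$$

Next, condition on $q_i$ and pass from $q_i$ to $\tilde q_i$ by adding the increments $(\delta_{X_j}-q_i)/p_i$ one at a time, where the $X_j$ are the observations of subject $i$. The path stays in $\Sigma_N$. At each step, the first-order term of a contrast $\Phi$ has mean zero. By (2.5) with $\varrho=(R-1)/2=1/(e^\Delta-1)$, the Lagrange remainder is at most $2(e^\Delta-1)^2/p_i^2$. Hence
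$$\operatorname{osc}\big(F_{\mathbb P}(r^\varepsilon)-F_{\bar{\mathbb P}}(r^\varepsilon)\big)\le2(e^\Delta-1)^2/p,$$
and (2.4) gives the second bound on the bias.

*The bound uniform in $\varepsilon$.* Let $r_n$ be the barycenter of $q_1,\dots,q_n$. The proof of (3.2) gives $\mathbb E\|r_n-r^\varepsilon\|^2\le\Delta^2/(2n)$. By Hoeffding's inequality, $\Xi=\max_{i,Y}(\tilde q_i(Y)-q_i(Y))$ satisfies
$$\Pr(\Xi>u)\le n2^Ne^{-2pu^2}.\tag{3.3}$$
So $\mathbb E\,\Xi^2\le(2N+\log n)/(2p)$. Lemma 3.2 gives $\|\hat r^\varepsilon-r_n\|\le N^{1+N/2}\,\Xi$, and the result follows. ∎

## 4 Debiased barycenters and the minimax risk

### 4.1 Main results

Let $\mathcal R(n,p)=\inf_{\check r}\sup_{\mathbb P}\mathbb E\|\check r-r^\varepsilon\|^2$, where all $p_i$ equal $p$, the infimum is over all estimators, and the supremum is over all laws on $\Sigma_N$. Upper bounds extend to $p_i\ge p$ by discarding observations. Define $\lambda_0=1$ and
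$$\lambda_k=\prod_{j=1}^k\frac{p-j+1}{p+j},\qquad m=\min\{k\ge1:\ n\lambda_k<1\}.$$
We have $\lambda_k=0$ for $k>p$, $\lambda_k\le e^{-k^2/(2p)}$ for $k\le p$, and $\lambda_k\ge e^{-2k^2/p}$ for $k\le p/2$. Hence $m\le p+1$, and $m\asymp\min(p,\sqrt{p\log n})$ for $n\ge2$.

**Theorem 4.1.** *For all $n,p\ge1$ and $0\le\rho<1/N$,*
$$\mathcal R(n,p)\lesssim\frac1n+m^{2N}\tau^{2m}.\tag{4.1}$$
*Let $\rho=0$. For every cost with $\Delta>0$ there is $A=A(C,\varepsilon)<\infty$ such that*
$$\mathcal R(n,p)\gtrsim\frac1n+e^{-Am}.\tag{4.2}$$
*On the two-point grid with $\rho=0$, for every $\varepsilon>0$,*
$$\mathcal R(n,p)\gtrsim\frac1n+m^{-3}\tau^{2m}.\tag{4.3}$$

Thus, for $\rho=0$ and every nondegenerate cost, $p$ of order $\log n$ is necessary and sufficient for the parametric rate. To identify the worst-case constant, put $I(x)=(1+x)\log(1+x)+(1-x)\log(1-x)$ and
$$x^*=\max\{x\in[0,1]:I(x)\le2\gamma x\},\qquad\beta^*=\frac1{2\gamma x^*}.$$

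**Corollary 4.2.** *Let $\rho=0$, $n\to\infty$ and $p/\log n\to\beta\in(0,\infty)$. If $\beta>\beta^*$, then $\mathcal R(n,p)\asymp1/n$ for every grid and cost with parameter $\Delta$. If $\beta<\beta^*$, then on the two-point grid $\mathcal R(n,p)\gtrsim n^{-1+c}$ for some $c>0$ and all large $n$. Moreover, $\beta^*\sim e^\Delta/16$ as $\Delta\to\infty$.*

*Proof.* For $k\le p$, Stirling's formula applied to $\lambda_k=\binom{2p}{p+k}/\binom{2p}p$ gives $-\log\lambda_k=pI(k/p)+O(\log p)$. So $m/p\to x_\beta:=\max\{x\in[0,1]:\beta I(x)\le1\}$, and $\tau^{2m}=n^{-2\gamma\beta x_\beta+o(1)}$. Since $I(x)/x$ is strictly increasing, $2\gamma\beta x_\beta-1$ has the sign of $\beta-\beta^*$. Powers of $m$ are $n^{o(1)}$, so Theorem 4.1 gives both claims. Finally, $I(x)\sim x^2$ at $0$ and $\gamma\sim2e^{-\Delta/2}$, whence $x^*\sim2\gamma$. ∎

An exponential dependence on $\Delta$ is therefore unavoidable in the threshold. The dependence on $N$ can be removed.

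**Theorem 4.3.** *For every $0\le\rho<1/N$ there is an estimator $\check r$ such that, for every $\mathbb P$,*
$$\mathbb E\|\check r-r^\varepsilon\|^2\le\frac{8(\Delta+2)^2}n+500\,e^{2\Delta}\exp\Big(-\frac{e^{-3\Delta}p}{600}\Big).$$

### 4.2 From estimated potentials to a barycenter

Both estimators start from a function $\hat f_i(r)$, continuous in $r$ and computed from subject $i$, which estimates $f(r,q_i)$ with very small bias. This function need not be the gradient of a convex function, so we do not minimize an empirical objective. We use one pass of composite mirror descent [DSST] instead.

Let $r_1$ be the barycenter of any fixed law. With $\eta_i=2/(i+2)$, define
$$r_{i+1}=\operatorname*{arg\,min}_{r\in\Sigma_N^\rho}\big\langle r,\ \log r-(1-\eta_i)\log r_i+\eta_i\hat f_i(r_i)\big\rangle,\qquad\check r=r_{n+1}.$$
For $\rho=0$ this reads $r_{i+1}\propto r_i^{1-\eta_i}e^{-\eta_i\hat f_i(r_i)}$.

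**Proposition 4.4.** *Suppose that, for all $i$ and all $r\in\Sigma_N^\circ$,*
$$\operatorname{osc}\big(\mathbb E\hat f_i(r)-F_{\mathbb P}(r)\big)\le\theta,\qquad\mathbb E\operatorname{osc}\big(\hat f_i(r)-\mathbb E\hat f_i(r)\big)^2\le\sigma^2.$$
*Then $\mathbb E\|\check r-r^\varepsilon\|^2\le2(\sigma+\Delta)^2/n+\theta^2/4$.*

*Proof.* Write $\eta=\eta_i$, $D_i=\mathrm{KL}(r^\varepsilon|r_i)$ and $s=\sigma+\Delta$. Decompose $\hat f_i(r_i)-F_{\mathbb P}(r^\varepsilon)=\xi+\zeta$, where $\xi=\mathbb E[\hat f_i(r_i)\mid r_i]-F_{\mathbb P}(r_i)$. Subject $i$ is independent of $r_i$. So the hypotheses and (2.2) give
$$\operatorname{osc}\xi\le\theta,\qquad\mathbb E\operatorname{osc}(\zeta)^2\le s^2,\qquad\mathbb E\langle\zeta,r_i-r^\varepsilon\rangle\ge0.$$
Test the optimality condition of $r_{i+1}$ at $r^\varepsilon$, and add $\eta$ times the first inequality of (2.3) at $r_{i+1}$. This yields
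$$D_{i+1}-(1-\eta)D_i+(1-\eta)\mathrm{KL}(r_{i+1}|r_i)+\eta\,\mathrm{KL}(r_{i+1}|r^\varepsilon)\le-\eta\langle\xi+\zeta,r_{i+1}-r^\varepsilon\rangle.$$
By Young's inequality, the right side is at most
$$\frac\eta2\|r_{i+1}-r^\varepsilon\|^2+\frac{\eta\theta^2}8+\frac{1-\eta}2\|r_{i+1}-r_i\|^2+\frac{\eta^2\operatorname{osc}(\zeta)^2}{8(1-\eta)}-\eta\langle\zeta,r_i-r^\varepsilon\rangle.$$
Pinsker's inequality absorbs the two squared norms. Therefore $u_i=i(i+1)(\mathbb ED_i-\theta^2/8)$ satisfies $u_{i+1}\le u_i+\frac{i+1}{2i}s^2\le u_i+s^2$. By (2.2) and (2.4), $D_1\le\Delta^2/4$, so $u_1\le s^2$. Hence $\mathbb ED_{n+1}\le\theta^2/8+s^2/(n+2)$, and Pinsker's inequality concludes the proof. ∎

### 4.3 Proof of Theorem 4.1

Let $\pi_N$ be the Dirichlet$(\frac12,\dots,\frac12)$ law. Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ on $\Sigma_N$, and let $\mathcal V_k=\mathcal P_k\ominus\mathcal P_{k-1}$ in $L^2(\pi_N)$.

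For a function $h$ of the counts of $p$ observations, let $\mathcal Mh(q)$ be its expectation under $q$. Give the counts their marginal law under the prior $\pi_N$. The adjoint $\mathcal M^*$ is then the posterior expectation. Put
$$\lambda_{k,N}=\prod_{j=1}^k\frac{p-j+1}{p+j-1+N/2},\qquad\text{so that}\quad\lambda_{k,2}=\lambda_k,\quad\lambda_{k,N}\ge e^{-N/2}\lambda_k.$$

**Lemma 4.5.**

1. *Neither $\mathcal M$ nor $\mathcal M^*$ raises the degree of a polynomial, and $\mathcal M\mathcal M^*=\lambda_{k,N}\,\mathrm{Id}$ on $\mathcal V_k$.*
2. *If $V\in\mathcal P_k$, then $\sup|V|\le(2k+1)^{N-1}\int|V|\,d\pi_N$.*
3. *The projections $\Phi_k$ of a contrast on the spaces $\mathcal V_k$ satisfy $\sup|\Phi_k|\lesssim k^{(N-1)/2}\tau^k$ for $k\ge1$, uniformly in $r$, and $\Phi=\sum_{k\ge0}\Phi_k$ on $\Sigma_N$.*

The proof is in Appendix C.

**Upper bound.** Let $\Pi_k$ be the projection on $\mathcal V_k$. Define $\hat f_i(r)$ by evaluating
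$$\sum_{k<m}\lambda_{k,N}^{-1}\,\mathcal M^*\Pi_kf(r,\cdot)$$
at the counts of subject $i$. The corresponding estimate of a contrast is $\sum_{k<m}\hat\Phi_k$, where $\hat\Phi_k=\lambda_{k,N}^{-1}\mathcal M^*\Phi_k$. Since $\mathcal M\hat\Phi_k=\Phi_k$, we may take
$$\theta\lesssim\sum_{k\ge m}k^{(N-1)/2}\tau^k\lesssim m^N\tau^m.$$

The term $\hat\Phi_0$ is deterministic. For $k\ge1$, the second moment $\mathcal M(\hat\Phi_k^2)$ is a nonnegative element of $\mathcal P_{2k}$, with integral $\lambda_{k,N}^{-1}\int\Phi_k^2\,d\pi_N$. Parts 2 and 3 of the lemma bound it at every $q$. So we may take
$$\sigma\lesssim\sum_{1\le k<m}k^{N-1}e_k,\qquad e_k:=\tau^k\lambda_k^{-1/2}.$$

The ratio $e_k/e_{k-1}=\tau\sqrt{(p+k)/(p-k+1)}$ increases with $k$. It is at most $\sqrt\tau$ when $k\le c_1p$, where $c_1=(1-\tau)/(1+\tau)$. Fix $1\le k<m$, so that $k\le p$.

- If the ratio at $k$ is at most $1$, so are all earlier ratios, and $e_k\le\tau^{\lfloor c_1k\rfloor/2}$.
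- Otherwise all later ratios exceed $1$, and $e_k\le e_{m-1}\le\sqrt n\,\tau^{m-1}$.

Hence $\sigma\lesssim1+\sqrt n\,m^N\tau^m$, and Proposition 4.4 gives (4.1).

**Lower bounds.** Let $\rho=0$. Then $\log r_Q+F_Q(r_Q)$ is a constant vector. By (2.2), all barycenters lie in one compact convex subset of $\Sigma_N^\circ$. On this set, $r\mapsto\log r+F_{Q'}(r)$ is Lipschitz uniformly in $Q'$, by Lemma 2.2. Evaluating it at $r_Q$ and $r_{Q'}$ gives a converse to (2.4):
$$\operatorname{osc}\big(F_Q(r_Q)-F_{Q'}(r_Q)\big)\lesssim\|r_Q-r_{Q'}\|.\tag{4.4}$$

Choose $x,x',y,y'$ with $K_{xy}K_{x'y'}\ne K_{xy'}K_{x'y}$, and let $q^s=\frac{1+s}2\delta_y+\frac{1-s}2\delta_{y'}$. Let $\mathbb P_0$ be the law of $q^s$ when $s$ has the arcsine law on $[-1,1]$. Expand in Chebyshev polynomials:
$$\phi(s):=f_x(r_{\mathbb P_0},q^s)-f_{x'}(r_{\mathbb P_0},q^s)=\sum_{k\ge0}c_kT_k(s).$$

**Lemma 4.6.** *There is $A<\infty$ such that $\sup_{k\ge j}c_k^2\ge e^{-Aj}$ for every $j\ge1$. On the two-point grid, $c_k^2\ge k^{-3}\tau^{2k}$ for every odd $k$.*

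The two assertions are proved in Appendices C and D.

For $k\ge1$ and $0<\eta\le1$, let $d\mathbb P_1=(1+\eta T_k(s))\,d\mathbb P_0$. Since $\int\phi\,d(\mathbb P_1-\mathbb P_0)=\eta c_k/2$, inequality (4.4) gives $\|r_{\mathbb P_1}-r_{\mathbb P_0}\|\gtrsim\eta|c_k|$.

The law $\mathbb P_0$ is $\pi_2$ on an edge of the simplex, and $T_k$ spans the corresponding space $\mathcal V_k$. For one subject, the likelihood ratio is $1+\eta\mathcal M^*T_k$. By Lemma 4.5, its $\chi^2$ divergence is $\eta^2\lambda_k/2$.

If $n\eta^2\lambda_k\le1$, the divergence for the whole sample is at most $e^{1/2}-1<1$, so the total variation distance is at most $1/2$. Le Cam's two-point bound gives
$$\mathcal R(n,p)\ge\tfrac1{16}\|r_{\mathbb P_1}-r_{\mathbb P_0}\|^2\gtrsim\eta^2c_k^2.$$
Taking a fixed $k\ge1$ with $c_k\ne0$ and $\eta=n^{-1/2}$ gives $\mathcal R\gtrsim1/n$. Taking $\eta=1$ gives $\mathcal R\gtrsim\sup_{k\ge m}c_k^2$. Lemma 4.6 now proves (4.2) and (4.3). ∎

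### 4.4 Proof of Theorem 4.3

We choose weights for which the first $k$ moments of the sampling error vanish. Complex perturbations have been used to remove bias in Gaussian models [St], and real extrapolation removes finitely many bias terms for functionals of empirical measures [CST]. The next lemma is a power sum estimate of the type studied in [Bu].

**Lemma 4.7.** *Let $1\le k\le\ell$. There are $z_1,\dots,z_k\in\mathbb C$ with $\sum_j|z_j|\le4\sqrt{k/\ell}$ such that the $\ell+k$ weights $w=(1/\ell,\dots,1/\ell,z_1,\dots,z_k)$ satisfy $\sum_iw_i=1$ and $\sum_iw_i^j=0$ for $2\le j\le k$.*

*Proof.* Let $g(t)=e^t(1+t/\ell)^{-\ell}$ and $\varrho=\sqrt{k\ell}/2$. For $|t|\le\varrho\le\ell/2$ we have $|\log g(t)|\le|t|^2/\ell$. Write the Taylor polynomial of $g$ of order $k$ as $P(t)=\prod_{j\le k}(1+z_jt)$. For $|t|\le\varrho/2$, Cauchy's inequalities give
$$|g(t)-P(t)|\le e^{k/4}2^{-k}<e^{-k/16}\le|g(t)|.$$
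So $P$ has no zero in this disc, and $|z_j|\le4/\sqrt{k\ell}$. Finally, $\prod_i(1+w_it)=e^t+O(t^{k+1})$, and taking logarithms gives the power sums. ∎

Let $\nu=\sum_iw_i\delta_{X_i}$, with the $X_i$ drawn independently from $q$. For $\psi\in\mathbb R^N$, let $\kappa_j$ be the cumulants of $\psi_{X_1}$. Then, near $t=0$,
$$\log\mathbb Ee^{t\langle\psi,\nu-q\rangle}=\sum_{j\ge2}\frac{\kappa_jt^j}{j!}\sum_iw_i^j=O(t^{k+1}).$$
Powers of linear forms span the homogeneous polynomials. Therefore
$$\mathbb E\,P(\nu-q)=0\quad\text{for every homogeneous polynomial $P$ of degree }1,\dots,k.\tag{4.5}$$

Put $d=e^{-\Delta}$, so that $1+d\le R$. Set
$$k=\lfloor d^3p/726\rfloor,\qquad\ell=\lceil64/d^2\rceil k,\qquad M=\lceil10/d\rceil.$$
If $k=0$, the claimed bound exceeds $4$ and is trivial. Otherwise $M(\ell+k)\le(11/d)(66k/d^2)\le p$. For a subject with measure $q$, we can thus form $M$ conditionally independent copies $\nu_1,\dots,\nu_M$ of $\nu$. Each has norm at most $1+d/2$. Define
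$$\mu_j=\frac{\nu_1+\dots+\nu_j+(M-j)q}M,\qquad\hat f_i(r)=\operatorname{Re}f(r,\mu_M).$$
The vector $\mu_M$ depends only on the observations.

We have $\|\mu_{j-1}\|\le1+d/2$, and $h=\mu_j-\mu_{j-1}=(\nu_j-q)/M$ has norm at most $d/4$. So (2.5) applies at $\mu_{j-1}$ with $\varrho=2$ and $t=1$. By (4.5), the terms of degrees $1,\dots,k$ have mean zero given $q$ and $\mu_{j-1}$. The remaining terms sum to at most $2^{1-k}$ in modulus. Summing over $j$, we may take $\theta=2^{1-k}M$, and then
$$\theta^2/4\le484\,d^{-2}\,4^{-d^3p/726}\le500\,d^{-2}e^{-d^3p/600}.$$

Next, write $\mu_M=\bar q+h$, where $\bar q\in\Sigma_N$ collects the weights $1/(M\ell)$ and $\|h\|\le d/2$. By (2.5) with $\varrho=2$, every contrast satisfies $|\Phi(\mu_M)-\Phi(\bar q)|\le2$. With (2.2), this shows that any two values of $\hat f_i(r)$ differ by a vector of oscillation at most $\Delta+4$. Proposition 4.4 with $\sigma=\Delta+4$ proves the theorem. ∎

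## 5 Goldenshluger–Lepski method and oracle inequality

We return to the empirical barycenter and follow the selection scheme of [LM, BCP]. Let $\Lambda\subset(0,\infty)$ be finite, let $t>0$, and let $r^0$ be an unregularized population barycenter. Let $|\cdot|$ be either the Euclidean or the $\ell^1$ norm. Writing $\Delta_\varepsilon$ for $\Delta$, and taking maxima over $\tilde\varepsilon\in\Lambda$, set
$$v(\varepsilon)=\frac{\Delta_\varepsilon(2+\sqrt t)}{\sqrt{8n}}+\theta_\varepsilon,\qquad B(\varepsilon)=\max_{\tilde\varepsilon\le\varepsilon}\big[|\hat r^\varepsilon-\hat r^{\tilde\varepsilon}|-2v(\tilde\varepsilon)\big]_+,$$
$$D(\varepsilon)=\max\Big\{|r^\varepsilon-r^0|,\ \max_{\tilde\varepsilon\le\varepsilon}|r^{\tilde\varepsilon}-r^\varepsilon|\Big\}.$$
Let $\hat\varepsilon$ minimize $B+2v$ over $\Lambda$.

**Theorem 5.1.** *With probability at least $1-|\Lambda|e^{-t}$,*
$$|\hat r^{\hat\varepsilon}-r^0|\le\min_{\varepsilon\in\Lambda}\{3D(\varepsilon)+5v(\varepsilon)\}.$$

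For fixed $\Lambda$ and $t$, the stochastic term is $O(n^{-1/2}+p^{-1})$. In [BCP, Theorem 4.1] it is at least of order $n^{-1/2}+(\log n/p)^{1/4}$.

*Proof.* By (2.2) and (2.4), replacing one subject moves $\hat r^\varepsilon$ by at most $\Delta_\varepsilon/(2n)$. Combine McDiarmid's inequality with (3.2) and the bias bound of Section 3.2. With the stated probability, $|\hat r^\varepsilon-r^\varepsilon|\le v(\varepsilon)$ for all $\varepsilon\in\Lambda$.

On this event $B\le D$, because $v$ is nonincreasing. By the definitions of $B$ and $\hat\varepsilon$,
$$|\hat r^{\hat\varepsilon}-\hat r^\varepsilon|\le B(\varepsilon\vee\hat\varepsilon)+2v(\varepsilon\wedge\hat\varepsilon)\le2B(\varepsilon)+4v(\varepsilon).$$
It remains to add $|\hat r^\varepsilon-r^0|\le v(\varepsilon)+D(\varepsilon)$. ∎

## 6 Conclusion and perspectives

At fixed regularization, bound (1.1) guarantees the rate $1/n$ only when $p\gtrsim n^2$. The empirical barycenter reaches it when $p\gtrsim\sqrt n$, and the best estimators when $p$ is a large enough multiple of $\log n$.

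Three gaps remain. The bounds (4.1) and (4.3) differ by a power of $m$. For a given cost with $N>2$, the exact base of the exponential is not identified. Finally, the grid-free threshold has constant $e^{3\Delta}$, whereas the lower bound only forces $e^\Delta$. We have not studied the computational cost of the debiased estimators.

## Appendix A Complex marginals – Proof of Lemma 2.2

Fix $r\in\Sigma_N^\circ$. We solve (2.1) in a section of the complex cone introduced by Rugh [Ru]:
$$\mathcal U=\Big\{a\in\mathbb C^N:\ \sum_xa_x=1,\ \operatorname{Re}(a_x\bar a_{x'})>0\text{ for all }x,x'\Big\}.$$
This set is open in the hyperplane $\sum_xa_x=1$. On its closure, $\sum_x|a_x|^2\le1$ and $|(K^Ta)_y|^2\ge\sum_xK_{xy}^2|a_x|^2>0$. So $\mathcal U$ is bounded, and for $q\in\mathcal D$ the map $G_q$ is holomorphic near $\overline{\mathcal U}$, with values in the same hyperplane.

**Step 1: a real inequality.** Let $w=K^T\alpha$ with $\alpha\ge0$, $\alpha\ne0$. Let $u\in\mathbb R^N$ satisfy $(Ku)_x=0$ for some $x$. The ratios $K_{xy}/w_y$ lie in an interval $[l,le^\Delta]$ with $l>0$. For $c=2/(l+le^\Delta)$ we have $|1-cK_{xy}/w_y|\le1/R$. Therefore
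$$\langle u,w\rangle=\sum_yu_yw_y\Big(1-\frac{cK_{xy}}{w_y}\Big)\le\frac1R\langle|u|,w\rangle.\tag{A.1}$$

**Step 2: no solution lies on $\partial\mathcal U$.** Suppose that $G_q(a)=r$ with $a\in\partial\mathcal U$ and $q\in\mathcal D$. No $a_x$ vanishes, because $r$ is positive. So two entries of $a$ form a right angle.

The expression $G_q(a)$ is unchanged when $a$ is multiplied by a nonzero scalar. After a rotation, we may assume that $a_{x_1}>0$ and $a_{x_2}\in i(0,\infty)$. All entries then have nonnegative real and imaginary parts.

Write $K^Ta=w'+iw''$ and $b=q/K^Ta=u'-iu''$, with real vectors. Since $Kb=r/a$, we have $(Ku'')_{x_1}=0$ and $(Ku')_{x_2}=0$. Apply (A.1) to $(u',w')$ and to $(u'',w'')$, then use the Cauchy–Schwarz inequality:
$$1=\operatorname{Re}\sum_yq_y=\langle u',w'\rangle+\langle u'',w''\rangle\le\frac1R\sum_y|b_y|\,|(K^Ta)_y|=\frac{\|q\|}R<1.$$
This is a contradiction.

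**Step 3: counting solutions.** We use a classical fact ([Ra]; [GH, Chapter 5, §2]). Let $G$ be a holomorphic map into $\mathbb C^k$, defined near the closure of a bounded open set $\mathcal U\subset\mathbb C^k$, with $r\notin G(\partial\mathcal U)$. Then $G=r$ has finitely many solutions in $\mathcal U$. Each has local Brouwer degree at least $1$, with equality exactly when the Jacobian there is invertible.

Since $\mathcal D$ is convex, Step 2 shows that $\deg(G_q,\mathcal U,r)$ does not depend on $q\in\mathcal D$. For $q=\delta_y$, the map $G_q$ is an invertible projective transformation. The only solution is then $a_x\propto r_x/K_{xy}$, which lies in $\mathcal U$. So the degree is $1$.

For every $q\in\mathcal D$, equation (2.1) thus has exactly one solution in $\mathcal U$, and it is nondegenerate. By the implicit function theorem, it is smooth in $(r,q)$ and holomorphic in $q$. For $q\in\Sigma_N$ it is the positive solution.

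On $\mathcal U$ we have $\operatorname{Re}a_x=\sum_{x'}\operatorname{Re}(a_x\bar a_{x'})>0$, so the principal logarithm defines $f=\log(a/r)$. The angle $\arg a_x-\arg a_{x'}$ lies in $(-\pi,\pi)$ and has positive cosine. Hence $|\operatorname{Im}\Phi|<\pi/2$. ∎

## Appendix B Stability uniform in $\varepsilon$ – Proof of Lemma 3.2

By (2.4) and continuity, we may assume that all $q_i,q_i'$ are positive. Move linearly from one family to the other, with velocities $\dot q_i=q_i'-q_i$.

The optimal couplings $U=(U_1,\dots,U_n)$ are positive. They minimize a linear function plus $\sum U\log U$ under the constraints $U_i^T\mathbf 1=q_i$ and $U_i\mathbf 1=U_1\mathbf 1$. Write a maximal independent family of these constraints as $EU=h$. Optimality says that $\log U$ stays in a fixed translate of the range of $E^T$. The implicit function theorem gives
$$\dot U=\operatorname{diag}(U)E^T\big(E\operatorname{diag}(U)E^T\big)^{-1}\dot h.$$

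By the Cauchy–Binet formula (see [BT]), $\dot U$ is a convex combination of the basic solutions of $EV=\dot h$. These are the solutions supported on a set $\mathcal B$ of columns for which $E_{\mathcal B}$ is square and invertible. The weight of $\mathcal B$ is proportional to $\det(E_{\mathcal B})^2\prod_{e\in\mathcal B}U_e$.

Fix such a set $\mathcal B$. For each $i$, it defines a bipartite graph on the rows and columns of $V_i$. A vector $z$ is the common row marginal of a solution supported on $\mathcal B$ exactly when $z(X)=\dot q_i(Y)$ for every $i$ and every connected component $X\sqcup Y$ of the $i$-th graph.

The basic solution is unique, so these equations determine $z$. Choose $N$ independent ones. Their matrix has entries in $\{0,1\}$ and a nonzero integer determinant. Cramer's rule and Hadamard's inequality give $|z_x|\le N^{N/2}\max_{i,Y}|\dot q_i(Y)|$. By convexity the same bound holds for $\dot r_x$. Summing over $x$ and integrating along the path proves the lemma. ∎

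## Appendix C Polynomial expansions – Proofs of Lemmas 4.5 and 4.6

**Proof of Lemma 4.5.** Part 1 is the classical spectrum of the Bernstein–Durrmeyer operator (see [De] for the uniform weight). Given counts $(n_x)$, the posterior is Dirichlet$(n_x+\frac12)$. For a monomial $q^\alpha$ of degree $k$, with rising factorials,
$$\mathcal M^*q^\alpha=\frac{\prod_x(n_x+1/2)_{\alpha_x}}{(p+N/2)_k}.$$
By the factorial moments of the multinomial law, $\mathcal M$ maps $\prod_xn_x^{\alpha_x}$ to $p(p-1)\cdots(p-k+1)q^\alpha$ plus terms of lower degree. So $\mathcal M\mathcal M^*-\lambda_{k,N}$ maps $\mathcal P_k$ into $\mathcal P_{k-1}$. Being self-adjoint, it vanishes on $\mathcal V_k$.

For the other parts, note that $\pi_N$ is the image of the uniform law on the unit sphere of $\mathbb R^N$ under $z\mapsto z^2$. If $V\in\mathcal P_k$, then $V(z^2)$ agrees on the sphere with a homogeneous polynomial of degree $2k$. These polynomials form a rotation-invariant space of dimension at most $(2k+1)^{N-1}$. Its reproducing kernel is bounded by its dimension, which proves part 2.

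Part 3 is an estimate of Bernstein–Walsh type. For orthonormal $\xi,\xi'\in\mathbb R^N$, put $z(\omega)=\xi\cos(\omega/2)+\xi'\sin(\omega/2)$. For complex $\omega$, the entries of $z(\omega)^2$ sum to $1$, and $\|z(\omega)^2\|=\cosh(\operatorname{Im}\omega)$. Thus $\Phi(z(\omega)^2)$ is holomorphic on the strip $|\operatorname{Im}\omega|<\gamma$.

Average this function over unit vectors $\xi'\perp\xi$. The result is even, $2\pi$-periodic and real on the real axis, so it equals $\sum_j\alpha_j\cos j\omega$ with real $\alpha_j$. At $\omega+it$, its imaginary part is $-\sum_j\alpha_j\sin(j\omega)\sinh(jt)$, and Lemma 2.2 bounds this by $\pi/2$. Letting $t\to\gamma$, we obtain
$$|\alpha_j|\le2/\sinh(j\gamma)\lesssim\tau^j,\qquad j\ge1.\tag{C.1}$$

The function $\Phi(z^2)$ is invariant under sign changes of the coordinates. Its spherical harmonic components of odd degree vanish. The component of degree $2k$ is a polynomial of degree $k$ in $z^2$, orthogonal to $\mathcal P_{k-1}$, so it is $\Phi_k(z^2)$.

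The value of this component at $\xi$ is the integral of $\Phi(z^2)$ against the zonal harmonic of degree $2k$ with pole $\xi$, whose $L^2$ norm is at most $(2k+1)^{(N-1)/2}$. In this integral, we may replace $\Phi(z^2)$ by its average $\sum_j\alpha_jT_{2j}(\langle\xi,z\rangle)$. The terms with $j<k$ contribute nothing. Hence
$$|\Phi_k(\xi^2)|\le(2k+1)^{(N-1)/2}\sum_{j\ge k}|\alpha_j|\lesssim k^{(N-1)/2}\tau^k.$$
The series $\sum_k\Phi_k$ converges uniformly, and its sum in $L^2$ is $\Phi$. ∎

**Proof of the first assertion of Lemma 4.6.** Let $r=r_{\mathbb P_0}$ and $|s|<1$. Put $t=b_y/b_{y'}$, where $b$ is the scaling vector for $(r,q^s)$. Then
$$e^{\phi(s)}=\frac{K_{x'y}t+K_{x'y'}}{K_{xy}t+K_{xy'}},\qquad\frac{1+s}2=\sum_zr_z\frac{K_{zy}t}{K_{zy}t+K_{zy'}}.$$
The first relation is an invertible Möbius map. So $s=S(e^{\phi(s)})$ for a nonconstant rational function $S$.

It follows that $\phi$ has no entire extension. Otherwise $e^\phi$ would be an injective entire function, hence affine and nonconstant, and it would have a zero.

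Both $s$ and $\phi'(s)=1/(wS'(w))$ are rational functions of $w=e^{\phi(s)}$. They therefore satisfy a relation $P(s,\phi'(s))=0$, where $P$ is a polynomial of positive degree in its second variable.

Suppose the assertion fails. Then for each integer $l\ge1$ there is $j_l\ge1$ with $|c_k|\le e^{-lj_l}$ for all $k\ge j_l$. Put $\phi_l=\sum_{k<j_l}c_kT_k$. The proof of (C.1), applied to $\phi(\cos\omega)$, gives $|c_k|\lesssim\tau^k$. So on $[-1,1]$,
$$|\phi'-\phi_l'|\le\sum_{k\ge j_l}k^2|c_k|\le e^{-lj_l/2}\sum_{k\ge1}k^2|c_k|^{1/2}\lesssim e^{-lj_l/2}.$$

The polynomial $P(s,\phi_l'(s))$ has degree $O(j_l)$ and is $O(e^{-lj_l/2})$ on $[-1,1]$. Bernstein's inequality $|g(s)|\le(2|s|+1)^{\deg g}\max_{[-1,1]}|g|$ shows that it tends to $0$ locally uniformly on $\mathbb C$.

On every large circle, the leading coefficient of $P$ in its second variable does not vanish. Hence $\phi_l'$ is bounded there, uniformly in $l$. By the maximum principle and Montel's theorem, a subsequence of $(\phi_l')$ converges to an entire function, which equals $\phi'$ on $[-1,1]$. So $\phi$ has an entire extension, a contradiction. ∎

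## Appendix D The two-point grid

Let $\kappa=\Delta/2$, $q^s=(\frac{1+s}2,\frac{1-s}2)$ and $u=\log(a_1/a_2)$. Equation (2.1) becomes
$$r_1-r_2=\frac{1+s}2\tanh\frac{u+\kappa}2+\frac{1-s}2\tanh\frac{u-\kappa}2=\frac{\sinh u+s\sinh\kappa}{\cosh u+\cosh\kappa}.\tag{D.1}$$

**Proof of the second assertion of Lemma 4.6.** By symmetry, $r_{\mathbb P_0}=(\frac12,\frac12)$. So $\phi(s)=-\operatorname{arcsinh}(s\sinh\kappa)$. Since $\sinh\kappa=2\tau/(1-\tau^2)$,
$$\frac d{d\omega}\phi(\cos\omega)=\frac{2\tau\sin\omega}{|1+\tau^2e^{2i\omega}|}.$$
Put $h_l=4^{-l}\binom{2l}l$. Multiplying the binomial series of $(1+\tau^2e^{\pm2i\omega})^{-1/2}$ gives
$$\frac1{|1+\tau^2e^{2i\omega}|}=d_0+2\sum_{j\ge1}(-1)^jd_j\cos2j\omega,\qquad d_j=\sum_{l\ge0}h_lh_{l+j}\tau^{4l+2j}\ge h_j\tau^{2j}.$$
For $k=2j+1$, comparing the coefficients of $\sin k\omega$ yields
$$k|c_k|=2\tau(d_j+d_{j+1})\ge2h_j\tau^k\ge k^{-1/2}\tau^k.\qquad∎$$

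**Sharpness of Theorem 3.1.** Take $\rho=0$, $p_i=p$ and $\mathbb P=\delta_{q^{1/2}}$. At the barycenter, $\log a$ is constant, so $u=0$ and $r^\varepsilon_1\ne r^\varepsilon_2$. Keeping $r=r^\varepsilon$ fixed and differentiating (D.1) twice gives $u''(1/2)=(r^\varepsilon_1-r^\varepsilon_2)\sinh^2\kappa\ne0$.

The empirical value $\tilde s$ of $s$ has mean $1/2$ and variance $3/(4p)$. By Taylor's formula, $\mathbb Eu(\tilde s)-u(1/2)\sim3u''(1/2)/(8p)$. Inequality (4.4) then gives $\|\bar r-r^\varepsilon\|\ge c/p$ for some $c>0$ and all large $p$.

By (3.2), the root mean squared error of $\hat r^\varepsilon$ is at least $c/p-\Delta/\sqrt{2n}$. Together with (4.2), which also covers bounded $p$, this shows that its worst-case risk is of order $1/n+1/p^2$. ∎
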